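\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Which DNA molecules are determined by their unzipping time?%
\footnote{MSC 2020: 60J27; 62P10; 68R15. \emph{Key words: DNA unzipping,
birth and death processes, first passage time, substring compositions,
cyclotomic polynomials.}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the birth and death model of DNA unzipping, the bases are usually inferred
from whole trajectories. We ask what remains when only the duration of each
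unzipping is recorded. For almost every table of binding energies, we show that
the mean duration at a single force determines the molecule, apart from an
explicit family of pairs of odd length. These pairs come from the cyclotomic
polynomials with coefficients $\pm1$, and the two molecules of a pair have the
same law of duration at every force and temperature. For the measured table, we
show that two suitable known bases at each end remove all ambiguity, and that
the number of unzippings then needed in the worst case is exponential in the
length.
\end{abstract}

\section{Introduction}

\subsection{The physical question}

When the two strands of a DNA molecule are pulled apart, as in the experiments
of U. Bockelmann, B. Essevaz-Roulet and F. Heslot \cite{BEH}, the fork between
the open and the closed part moves in a way which depends on the bases it
meets. V. Baldazzi, S. Cocco, E. Marinari and R. Monasson \cite{BCMM} proposed
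to read the sequence from this motion, and P. Andreoletti and R. Diel \cite{AD}
made the analysis rigorous. The method requires following the fork with a
resolution of one base pair.

Suppose that the fork is not seen at all, and that we only know when the pulling
starts and when the strands separate. Does the law of this duration determine
the molecule? Adding up the times spent at all the sites seems to erase the
order of the bases. We will see that the order survives, and we will list the
exceptions.

\subsection{The model}

We use the model of \cite{AD}. One strand is a word $b=b_1\cdots b_M$ in the
letters $A,T,C,G$, and we put $n=M-1$. It is convenient to identify the bases
with the vectors
\[
A=(1,1),\qquad T=(-1,-1),\qquad C=(-1,1),\qquad G=(1,-1),
\]
so that the complement of $a$ is $-a$. The other strand is
$b^*=(-b_M)\cdots(-b_1)$. The words $b$ and $b^*$ describe \emph{the same
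molecule}, seen from its two ends.

The binding energy at site $x$ is $g_0(b_x,b_{x+1})$. A \emph{table} is a real
function $g_0$ which respects the symmetry between the strands,
\begin{equation}\label{sym}
g_0(a,a')=g_0(-a',-a).
\end{equation}
Equivalently, $g_0(a,a')$ depends only on the multiset $[a,a']:=\{a,-a'\}$,
which we call a \emph{stack}. There are ten stacks, so a table is a point of
$\mathbb{R}^{10}$. The stacks of $b^*$ are those of $b$ in reverse order. The
measured values used in \cite{AD} are given in Figure \ref{tab}.

\begin{figure}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline $g_0$ & A & T & C & G\\
\hline A & 1.78 & 1.55 & 2.52 & 2.22\\
\hline T & 1.06 & 1.78 & 2.28 & 2.54\\
\hline C & 2.54 & 2.22 & 3.14 & 3.85\\
\hline G & 2.28 & 2.52 & 3.90 & 3.14\\
\hline
\end{tabular}
\caption{The measured table, in units of $k_BT$. The row is the first base.}
\label{tab}
\end{figure}

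Let $\beta>0$ be the inverse temperature, $g_1(f)$ the known work of the force
$f$ for one opened pair, and $r>0$ a known rate. We write
\[
\mu=re^{-\beta g_1(f)},\qquad
\rho(a,a')=e^{\beta(g_0(a,a')-g_1(f))},\qquad
\rho_x=\rho(b_x,b_{x+1}).
\]
In \emph{the continuous case} the fork starts at $1$. It jumps from $x$ to $x+1$
at rate $\mu/\rho_x$ and, if $x\ge2$, to $x-1$ at rate $\mu$. \emph{The discrete
case} is the jump chain of this process. In both cases the \emph{unzipping time}
$\tau$ is the hitting time of $M$, and $\E^b$ is the expectation for the word
$b$. We work in continuous time unless we say otherwise.

\subsection{Some known results}

In \cite{BCMM,CM,AD} the data are $R$ independent trajectories. It is proved in
\cite{AD} that, when $b_1$ is given, the maximum likelihood estimator converges
to $b$. Its conditional probability of error decreases exponentially in $R$, at
a rate bounded below independently of $M$. That paper also points out that a few
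periodic words, such as $ACAC\cdots$ and $GTGT\cdots$, have the same sequence of
energies.

Less is known about first passage times alone. For diffusions, G. Bal and
T. Chou \cite{BC} obtain uniqueness of the drift when it is already known on
half of the interval. P.-W. Fok and T. Chou \cite{FC} propose, among other
protocols, to combine the laws obtained at several forces or temperatures. They
study this numerically for potentials with a few parameters. The recent
identification theorem of T. Newton and J. A. Vega Coso \cite{NV} uses two exits
and all the starting points. In our problem the starting point and the exit are
fixed, and no interior part of the environment is known.

\subsection{A combinatorial point of view}

The mean of $\tau$ is a sum over the factors of $b$, and each term depends only
on the number of stacks of each kind in the factor. This leads to the
reconstruction of a string from the compositions of its substrings, studied by
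J. Acharya, H. Das, O. Milenkovic, A. Orlitsky and S. Pan \cite{ADMOP}. They
prove that all binary strings of length $n$ are determined up to reversal if and
only if $n+1$ is $8$, a prime or twice a prime. For other lengths they construct
ambiguous strings by interleaving, and they describe the ambiguities through the
factorization of a polynomial attached to the string. Uniqueness can be restored
by a logarithmic number of redundant letters \cite{PGM}.

Here the string is made of stacks. Consecutive stacks share a base, but a stack
does not say on which strand it is read. We show that under these constraints
the ambiguous words can be listed for every length. The new ingredient is a
covariance identity for a geometrically distributed site, applied to an
artificial table whose partial sums reveal the bases.

In Section \ref{sec2} we compute the law of $\tau$ and construct pairs of
molecules which share this law under all conditions. We then prove our main
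result, Theorem \ref{main}: for almost every table, these are the only pairs
with the same mean. In Section \ref{sec3} we turn to the table of Figure
\ref{tab}. We show that the words $TA\cdots GC$ are all distinguished from each
other, and that reading them takes $e^{\Theta(M)}$ unzippings in the worst case.

\section{Law of the unzipping time and identification of the molecule}
\label{sec2}

We begin by solving the classical recursion for hitting times in the form of a
partition function. For a finite set $I$ of integers, let $N(I)$ be the number
of maximal intervals of $I$. Put
\[
Z_b(y,t)=\sum_{I\subset\{1,\dots,n\}}t^{N(I)}y^{|I|}\prod_{x\in I}\rho_x,
\qquad
S_b=\sum_{1\le i\le j\le n}\rho_i\rho_{i+1}\cdots\rho_j .
\]

\begin{lemma}\label{law}
In the continuous case, for $\sigma>0$,
\begin{equation}\label{lapl}
H_b(\sigma):=\frac1{\E^b[e^{-\sigma\mu\tau}]}
=Z_b\Big(1+\sigma,\frac{\sigma}{1+\sigma}\Big),
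\qquad \mu\,\E^b[\tau]=S_b .
\end{equation}
In the discrete case, for $0<\zeta<1$,
\begin{equation}\label{disc}
\frac{\zeta^{n}}{\E^b[\zeta^{\tau}]}=Z_{b_2\cdots b_M}(1,1-\zeta^2),
\qquad \E^b[\tau]=n+2S_{b_2\cdots b_M}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_x$ be the hitting time of $x$. In the continuous case put
$h_x=1/\E^b[e^{-\sigma\mu\tau_x}]$, $h_0=h_1=1$ and $d_x=h_x-h_{x-1}$. By the
strong Markov property, the Laplace transform of $\mu\tau$ for a fork started at
$x$ is $h_x/h_M$. Conditioning on the first jump gives
\[
d_{x+1}=\rho_x\big(\sigma h_{x-1}+(1+\sigma)d_x\big),\qquad 1\le x\le n.
\]
Give the set $I$ the weight
$\sigma^{N(I)}(1+\sigma)^{|I|-N(I)}\prod_{i\in I}\rho_i$. By induction, $h_x$ is
the total weight of the subsets of $\{1,\dots,x\}$ which do not contain $x$, and
$d_{x+1}$ is the total weight of those which do. This gives $h_M=H_b(\sigma)$.

In the discrete case put $h_x=\zeta^{x-1}/\E^b[\zeta^{\tau_x}]$. Then
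$h_1=h_2=1$ and $d_{x+1}=\rho_x((1-\zeta^2)h_{x-1}+d_x)$ for $2\le x\le n$, and
the same induction applies. The means follow by differentiating at $\sigma=0$
and at $\zeta=1$.
\end{proof}

For $y>0$, $0<t<1$ and a word $u=u_1\cdots u_m$, define
\begin{gather*}
Q=\begin{pmatrix}1&\sqrt t\\ \sqrt t&1\end{pmatrix},\qquad
D(a,a')=\begin{pmatrix}1&0\\0&y\rho(a,a')\end{pmatrix},\\
W(u)=Q\,D(u_1,u_2)\,Q\cdots Q\,D(u_{m-1},u_m)\,Q,
\end{gather*}
with $W(u)=Q$ if $m=1$. Expanding the product and using (\ref{sym}), we get
\begin{equation}\label{W}
Z_u=W(u)_{11},\qquad W(u^*)=W(u)^\top,\qquad W(uv)=W(u)D(u_m,v_1)W(v).
\end{equation}
In particular the law of $\tau$ is the same for $b$ and $b^*$. It depends only
on the molecule, and not on the end which is pulled.

\subsection{Twin molecules}

Let $\varphi$ change the sign of the first coordinate of a base, and let
$\psi=-\varphi$ change the sign of the second one:
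\[
\varphi:\ A\leftrightarrow C,\ G\leftrightarrow T,\qquad\qquad
\psi:\ A\leftrightarrow G,\ C\leftrightarrow T.
\]
These maps, as well as $a\mapsto -a$, act on words letter by letter. We call a
word \emph{exceptional} if it is obtained from a single base by one or more
operations
\begin{equation}\label{op}
u\ \longmapsto\ \underbrace{u\;(\chi u)\;u\cdots(\chi u)\;u}_{m\text{ blocks}},
\qquad \chi\in\{\varphi,\psi\},\quad m\ge3\text{ odd},
\end{equation}
where $\chi$ and $m$ may change from one operation to the next. If the
operations are $(\chi_1,m_1),\dots,(\chi_k,m_k)$, then $M=m_1\cdots m_k$ and
\begin{equation}\label{digits}
b_x=\chi_1^{d_1}\cdots\chi_k^{d_k}\,b_1
\quad\text{when}\quad
x-1=\sum_{i=1}^k d_i\,m_1\cdots m_{i-1},\quad 0\le d_i<m_i .
\end{equation}
An exceptional word $b$ is a palindrome, in the sense that $b_x=b_{M+1-x}$.
Hence $b^*=-b$ and $(\varphi b)^*=\psi b$. So $\{b,-b\}$ and
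$\{\varphi b,\psi b\}$ are two different molecules, which we call \emph{twins}.

\begin{proposition}\label{twins}
For every table, every $\beta$ and every $f$, twin molecules have the same law
of unzipping time.
\end{proposition}

\begin{proof}
Say that two matrices are equivalent if they are conjugate by an invertible
diagonal matrix. Equivalent matrices have the same diagonal. By (\ref{lapl}) and
(\ref{W}) it is enough to show that $W(u)$, $W(-u)$, $W(\varphi u)$ and
$W(\psi u)$ are equivalent when $u$ is exceptional. This is clear for a single
base. Assume it for a palindrome $u$, let $v$ be the image of $u$ by (\ref{op}),
and put $\chi'=-\chi$.

Choose a diagonal $\Lambda$ such that $W(\chi'u)=\Lambda W(u)\Lambda^{-1}$.
Since $u$ and $\chi'u$ are palindromes, transposition gives
$W(\chi u)=\Lambda^{-1}W(-u)\Lambda$. As $\chi'\chi u=-u$, this reads
\[
W(\chi'\chi u)=\Lambda W(\chi u)\Lambda^{-1}.
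\]
Thus $\chi'$ acts on both kinds of blocks of $v$ by the same conjugation. Let
$a$ be the first, and last, letter of $u$. The stacks between the blocks are
\[
[a,\chi a]=\{a,\chi'a\}\qquad\text{and}\qquad[\chi a,a]=\{\chi a,\chi'\chi a\}.
\]
They are unchanged by $\chi'$, and their matrices $D$ commute with $\Lambda$.
Therefore $W(\chi'v)=\Lambda W(v)\Lambda^{-1}$.

Finally, a $2\times2$ matrix $W$ with positive entries is equivalent to
$W^\top$, through $\diag(W_{21},W_{12})$. As $v$ is a palindrome, $W(-v)$ is
equivalent to $W(v)$, and $W(\chi v)$ to $W(\chi'v)$.
\end{proof}

Conjugating a block to its reversal is a familiar source of trace identities for
$2\times2$ matrices, see R. Horowitz \cite{Hor}. The operation (\ref{op}) is
close to the interleaving of \cite{ADMOP}.

A single operation gives the periodic examples noticed in \cite{AD}. Two
different operations give twins whose sequences of energies are neither equal
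nor reversed. For instance $A\mapsto ACA\mapsto ACAGTGACA$ leads to
\[
\begin{array}{ll}
ACAGTGACA:& 2.52,\ 2.54,\ \mathbf{2.22},\ 2.52,\ 2.54,\ \mathbf{2.28},\ 2.52,\ 2.54,\\
GTGACAGTG:& 2.52,\ 2.54,\ \mathbf{2.28},\ 2.52,\ 2.54,\ \mathbf{2.22},\ 2.52,\ 2.54.
\end{array}
\]
Trajectories tell these two molecules apart. Unzipping times do not, whatever
constant forces and temperatures are combined.

\subsection{Inferring the molecule from the mean time}

In this subsection $\beta$ and $f$ are fixed, and we assume that
\begin{equation}\label{hyp}
\text{the ten numbers $\rho(a,a')$ are algebraically independent over $\Q$.}
\end{equation}
This holds for Lebesgue-almost every table, because there are countably many
non-zero rational polynomials and each one vanishes on a null set.

\begin{theorem}\label{main}
Assume (\ref{hyp}). For two words $b$ and $b'$ of length at least $2$, the
following statements are equivalent.
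\begin{itemize}
\item[(i)] $\E^b[\tau]=\E^{b'}[\tau]$.
\item[(ii)] For every table, every temperature and every force, $\tau$ has the
same law for $b$ and for $b'$.
\item[(iii)] Either $b'\in\{b,b^*\}$, or $b$ is exceptional and
$b'\in\{\varphi b,\psi b\}$.
\end{itemize}
\end{theorem}

The last step of the proof uses a theorem of P. Borwein and K.-K. S. Choi. For a
prime $m$ let $\Phi_m(z)=1+z+\dots+z^{m-1}$.

\begin{fact}[\cite{BoCh}]\label{BoCh}
Let $L$ be a monic polynomial of even degree $M-1$, with all its coefficients in
$\{-1,1\}$ and all its roots on the unit circle. Then
\[
L(z)=\pm\prod_{i=1}^k\Phi_{m_i}\big(\varepsilon_i\,z^{m_1\cdots m_{i-1}}\big),
\]
where $\varepsilon_i\in\{-1,1\}$ and the $m_i$ are primes, not necessarily
distinct, with product $M$.
\end{fact}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{W}) and Proposition \ref{twins}, (iii) implies (ii). Clearly (ii)
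implies (i). We assume (i) and prove (iii).

\medskip\noindent\emph{Step 1: a product identity.}
Attach an indeterminate $X_s$ to each stack $s$. For a word $u$ of length $M$
put
\[
\pi_x(u)=\prod_{i<x}X_{[u_i,u_{i+1}]},\qquad P_u=\sum_{x=1}^M\pi_x(u),\qquad
S_u(X)=\sum_{1\le x<y\le M}\frac{\pi_y(u)}{\pi_x(u)}.
\]
By (\ref{lapl}) and (\ref{hyp}), $S_b(X)=S_{b'}(X)$. The part of highest degree
of $S_u(X)$ is $\pi_M(u)$. So $b$ and $b'$ have the same length $M$, and
$\pi_M(b)=\pi_M(b')$. Since $\pi_x(u^*)=\pi_M(u)/\pi_{M+1-x}(u)$, we have, as in
\cite{RS,ADMOP},
\[
P_uP_{u^*}=\pi_M(u)\big(M+S_u(X)+S_u(X^{-1})\big).
\]
Denote the four strands by $p=b$, $q=b^*$, $v=b'$ and $w=(b')^*$. We obtain
\begin{equation}\label{prod}
P_pP_q=P_vP_w .
\end{equation}

\noindent\emph{Step 2: two cumulants.}
Let $\gamma$ be any real function on the stacks, and put
$\Gamma^u_x=\sum_{i<x}\gamma([u_i,u_{i+1}])$. For $z>0$ let $\xi$ be a random
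site of $\{1,\dots,M\}$, equal to $x$ with probability proportional to
$z^{x-1}$. Substituting $X_s=ze^{\epsilon\gamma(s)}$ in (\ref{prod}) gives, for
all real $\epsilon$,
\[
\E\big[e^{\epsilon\Gamma^p_\xi}\big]\,\E\big[e^{\epsilon\Gamma^q_\xi}\big]
=\E\big[e^{\epsilon\Gamma^v_\xi}\big]\,\E\big[e^{\epsilon\Gamma^w_\xi}\big].
\]
So the sum of the two means is the same on both sides, and so is the sum of the
two variances. As $z$ is arbitrary, the means give
\begin{equation}\label{first}
\Gamma^p_x+\Gamma^q_x=\Gamma^v_x+\Gamma^w_x,\qquad 1\le x\le M.
\end{equation}
Replacing $\Gamma^q$ by $\Gamma^v+\Gamma^w-\Gamma^p$ in the equality of the
variances, we find
\begin{equation}\label{second}
\Cov\big(\Gamma^p_\xi-\Gamma^v_\xi,\ \Gamma^p_\xi-\Gamma^w_\xi\big)=0 .
\end{equation}
Since $\gamma$ is arbitrary, the increments of (\ref{first}) also give an
equality of multisets, already known for general strings \cite{ADMOP}:
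\begin{equation}\label{pairs}
\big\{[p_x,p_{x+1}],[q_x,q_{x+1}]\big\}
=\big\{[v_x,v_{x+1}],[w_x,w_{x+1}]\big\},\qquad 1\le x<M.
\end{equation}

\noindent\emph{Step 3: a table which reveals the bases.}
The linear form $\ell(i,j)=i+j\sqrt2$ is injective on $\Z^2$. Take
$\gamma([a,a'])=\ell(a'-a)$. This is well defined, because $a-a'$ is the sum of
the two elements of $[a,a']$. Then $\Gamma^u_x=\ell(u_x-u_1)$.

The equality $\pi_M(b)=\pi_M(b')$ gives $b_M-b_1=b'_M-b'_1$, that is
$p_1+q_1=v_1+w_1$. So (\ref{first}) becomes
\begin{equation}\label{sum}
p_x+q_x=v_x+w_x,\qquad 1\le x\le M.
\end{equation}
Put $F_x=\ell(p_x-v_x)$ and $F'_x=\ell(p_x-w_x)$. Additive constants do not
change a covariance, so (\ref{second}) becomes the polynomial identity
\begin{equation}\label{key}
\Big(\sum_{x=1}^MF_xz^{x-1}\Big)\Big(\sum_{x=1}^MF'_xz^{x-1}\Big)
=\Big(\sum_{x=1}^Mz^{x-1}\Big)\Big(\sum_{x=1}^MF_xF'_xz^{x-1}\Big).
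\end{equation}

The sum of two bases determines them up to order, except that $A+T=C+G=0$. By
(\ref{sum}), at each site either $\{p_x,q_x\}=\{v_x,w_x\}$, or
\begin{equation}\label{split}
q_x=-p_x\qquad\text{and}\qquad\{v_x,w_x\}=\{\varphi p_x,\psi p_x\}.
\end{equation}
If (\ref{split}) holds at no site, then $F_xF'_x=0$ for all $x$. One of the two
factors on the left of (\ref{key}) is then the zero polynomial. Hence $p=v$ or
$p=w$, which means that $b'\in\{b,b^*\}$.

\medskip\noindent\emph{Step 4: propagation.}
Suppose now that (\ref{split}) holds at some site $x$, and let $y$ be a
neighbouring site. By (\ref{pairs}), the stack of $p$ between $x$ and $y$ equals
that of $v$ or that of $w$. The two cases are symmetric, so assume the first.
Then the stack of $q$ equals that of $w$. Two different words of length two with
the same stack are exchanged by $*$. As $p_x\ne v_x$ and $q_x\ne w_x$, it
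follows that
\[
(p_y,q_y,v_y,w_y)=(-v_x,-w_x,-p_x,-q_x).
\]
Write $v_x=\chi p_x$ with $\chi\in\{\varphi,\psi\}$, so that $w_x=\chi q_x$ too.
The quadruple at $y$ is then the image of the quadruple at $x$ by $-\chi$, which
is $\varphi$ or $\psi$.

These maps commute, so the relations between the four letters pass from $x$ to
$y$, and then to every site. Exchanging $v$ and $w$ if necessary, we get
\[
q=-b,\qquad v=\varphi b,\qquad w=\psi b,\qquad
b_{x+1}\in\{\varphi b_x,\psi b_x\}\quad\text{for all }x<M.
\]

\noindent\emph{Step 5: the word $b$ is exceptional.}
From $b^*=-b$ we get $b_M=b_1$. The product of the two coordinates of $b_x$
changes sign at each step, so $M$ is odd. If $b_1=(\kappa,\kappa')$, we can
write
\[
b_x=\big(\alpha_x\kappa,\ (-1)^{x-1}\alpha_x\kappa'\big),\qquad
\alpha_x\in\{-1,1\},\quad\alpha_1=\alpha_M=1 .
\]
Then $F_x=2\kappa\alpha_x$ and $F'_x=2\sqrt2\,\kappa'(-1)^{x-1}\alpha_x$. For
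$L(z)=\sum_x\alpha_xz^{x-1}$, the identity (\ref{key}) reads
\[
L(z)L(-z)=\frac{1-z^M}{1-z}\cdot\frac{1+z^M}{1+z}.
\]
All the roots of $L$ lie on the unit circle, so Fact \ref{BoCh} applies. The
sign in front is $+$ because $L(0)=1$, and the primes $m_i$ are odd. With the
digits $d_i$ of (\ref{digits}), we obtain
\[
\alpha_x=\prod_i\varepsilon_i^{d_i},\qquad
(-1)^{x-1}\alpha_x=\prod_i(-\varepsilon_i)^{d_i}.
\]
This is (\ref{digits}), with $\chi_i=\varphi$ if $\varepsilon_i=-1$ and
$\chi_i=\psi$ if $\varepsilon_i=1$.
\end{proof}

We can now count the exceptions. Let $\nu(M)$ be the number of ways to write $M$
as an ordered product of one or more integers larger than $1$.

\begin{corollary}\label{count}
Assume (\ref{hyp}). The mean unzipping time determines every molecule of even
length. Together with $b_1$, it determines every molecule. For odd $M\ge3$,
exactly $8\nu(M)$ of the $4^M$ words describe a molecule which is not determined
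by the mean, and they form $2\nu(M)$ pairs of twins.
\end{corollary}

\begin{proof}
Exceptional words have odd length, and $\varphi$ and $\psi$ change the first
base. This proves the first two claims.

Two successive operations $(\chi,m)$ and $(\chi,m')$ amount to the operation
$(\chi,mm')$. So we may assume that the $\chi_i$ alternate. Such a description
is unique. Indeed $\chi_1$ is given by $b_2=\chi_1b_1$, and $m_1$ is the first
$x$ such that $b_{x+1}\ne\chi_1b_x$, or $M$ if there is none. The other
operations are read in the same way on $b_1b_{1+m_1}b_{1+2m_1}\cdots$. There are
four choices for $b_1$, two for $\chi_1$ and $\nu(M)$ for $(m_1,\dots,m_k)$.
Each pair of twins consists of four words.
\end{proof}

For instance, there are two pairs of twins when $M$ is an odd prime, and $2^k$
pairs when $M=3^k$.

\medskip\noindent\emph{The discrete case.}
The first jump is forced, so $b_1$ plays no role. The proof of Proposition
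\ref{twins} is valid for all $y$ and $t$, and the mean in (\ref{disc}) gives the
same polynomial $S$. Therefore Theorem \ref{main} holds in discrete time for
words of length at least $3$, provided (iii) is applied to $b$ and $b'$ without
their first letters.

\medskip\noindent\emph{The role of stacking.}
The theorem fails if the energies can be chosen freely at each site, even among
two values. Let $s$ be a sequence of energies different from its reversal
$\tilde s$, and let $e_1\ne e_2$ be two energies. The diagonal conjugation which
sends the matrix of $s$ to its transpose shows that $s\,e_1\,s\,e_2\,s$ and
$\tilde s\,e_1\,\tilde s\,e_2\,\tilde s$ give the same law of $\tau$. These are
interleaved strings in the sense of \cite{ADMOP}. Their number is exponential in
$M$ along the multiples of $3$, even ones included.

\section{The measured energies and the number of unzippings}\label{sec3}

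In this section we take $\beta=1$ and the table of Figure \ref{tab}. Its entries
are rational, so (\ref{hyp}) does not hold. We use instead the fact that its
smallest value is taken only by $TA$, and its largest only by $GC$. We describe
the force by $z=e^{-g_1(f)}$, and we assume that $z$ can be chosen freely in a
fixed interval $J\subset(0,1]$ of positive length.

\subsection{Two known bases at each end}

We call a word of length $M\ge4$ \emph{flanked} if it begins with $TA$ and ends
with $GC$. The $M-4$ other bases are arbitrary. Put $\theta=e^{1/100}$ and
$E_x=100\,g_0(b_x,b_{x+1})$, so that
\begin{equation}\label{values}
E_x\in\{106,155,178,222,228,252,254,314,385,390\}.
\end{equation}
By Lemma \ref{law}, $\mu\E^b[\tau]$ is a polynomial in $z$, which we now write
\[
S_b(z)=\sum_{j=1}^nc_j(b)z^j,\qquad
c_j(b)=\sum_{x=1}^{M-j}\theta^{E_x+\dots+E_{x+j-1}} .
\]

\begin{proposition}\label{gap}
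There is an absolute constant $\delta>0$ such that any two different flanked
words $b$ and $b'$ of the same length satisfy
\[
\max_j|c_j(b)-c_j(b')|\ge\delta .
\]
\end{proposition}

Thus a flanked word of length $M$ is determined, among such words, by its mean
unzipping times at any $M-1$ different values of $z$. A single value is enough
if it avoids a countable set. The proof compares the words from the two ends
inwards, like the backtracking algorithm of \cite{ADMOP}, and shows that a wrong
choice is exposed at the next step at the latest.

\begin{proof}
We first regard $\theta$ as an indeterminate, and put $\omega=1/\theta$. We
claim that, for some $j$, the polynomial $c_j(b)-c_j(b')$ is non-zero and is a
sum of at most eight terms $\pm\theta^i$.

Put $U_x=E_1+\dots+E_x$ and $V_x=E_{n+1-x}+\dots+E_n$, with $U_0=V_0=0$. We use
primes for the quantities attached to $b'$. If $U_n\ne U'_n$, take $j=n$.
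Otherwise, for $0\le i<n$,
\[
\Delta_i:=\omega^{U_n}\big(c_{n-i}(b)-c_{n-i}(b')\big)
=\sum_{x+y=i}\big(\omega^{U_x+V_y}-\omega^{U'_x+V'_y}\big).
\]
Each row of the table has distinct entries and $b_1=b'_1$, so the two sequences
of energies differ. Let $k$ be the first index with
$(U_k,V_k)\ne(U'_k,V'_k)$. We have $k\ge2$, because $U_1=U'_1=106$ and
$V_1=V'_1=390$. We have $k\le n-k$, because $U_x+V_{n-x}=U'_x+V'_{n-x}$ for all
$x$. Hence $k+1<n$. By minimality of $k$,
\[
\Delta_k=\omega^{U_k}+\omega^{V_k}-\omega^{U'_k}-\omega^{V'_k}.
\]
If $\Delta_k\ne0$ the claim holds. If $\Delta_k=0$, then $U_k=V'_k=s$ and
$V_k=U'_k=s'$ for some $s\ne s'$. Exchanging $b$ and $b'$, we may assume that
$s<s'$.

In $\Delta_{k+1}$ the terms with $x,y<k$ cancel. Eight terms remain. The
exponents of the positive and of the negative ones form the multisets
\begin{gather*}
\{s+E_{k+1},\ s+390,\ s'+106,\ s'+E_{n-k}\},\\
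\{s'+E'_{k+1},\ s'+390,\ s+106,\ s+E'_{n-k}\}.
\end{gather*}
Suppose that they are equal. The first one must contain $s+106$ and $s'+390$,
which forces $E_{k+1}=106$ and $E_{n-k}=390$. We are left with
\[
\{s+390,\ s'+106\}=\{s'+E'_{k+1},\ s+E'_{n-k}\}.
\]
So $E'_{k+1}\ne390$ and $E'_{k+1}+E'_{n-k}=496$. The only way to write $496$ as
a sum of two numbers of (\ref{values}) is $106+390$. Thus $E'_{k+1}=106$, and
$b_{k+1}=b'_{k+1}=T$. We also have $b_k=b'_k$, since $b_1=b'_1$ and $E_x=E'_x$
for $x<k$. Therefore $E_k=E'_k$ and $s=s'$, a contradiction. So
$\Delta_{k+1}\ne0$, and the claim is proved.

We return to $\theta=e^{1/100}$. Dividing the polynomial of the claim by its
highest power of $\theta$ does not increase its modulus. The result is
$P(\omega)$, where $P$ belongs to the set $\mathcal P$ of integer polynomials
with $P(0)\ne0$ whose coefficients have absolute values of sum at most $8$. This
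set is compact for coefficientwise convergence. The map $P\mapsto|P(\omega)|$ is
continuous on it because $0<\omega<1$, and it does not vanish because $e$ is
transcendental. We take for $\delta$ its minimum.
\end{proof}

\subsection{The number of unzippings needed}

A \emph{procedure} performs $R$ unzippings of the same molecule and observes
only their durations. Before each one it chooses $z\in J$, possibly at random
and in view of the previous durations. At the end it returns a word. Let
$R_c(M)$ be the smallest $R$ for which some procedure is right with probability
at least $2/3$ on every flanked word of length $M$.

\begin{theorem}\label{cost}
There is a constant $K$, depending only on $J$, such that for all large $M$,
\[
e^{M/3}\le R_c(M)\le e^{KM}.
\]
\end{theorem}

\begin{proof}
We use the following theorem of S. Karlin and J. McGregor \cite{KM} and
J. Keilson \cite{Kei}. For a birth and death process on $\{1,\dots,M\}$ with
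positive rates, started at $1$, the hitting time of $M$ has the law of a sum of
$M-1$ independent exponential variables. Thus
\begin{equation}\label{factor}
H_b(\sigma)=\prod_{i=1}^n(1+\sigma\lambda_i),\qquad
\lambda_1\ge\dots\ge\lambda_n>0 .
\end{equation}

\noindent\emph{The upper bound.}
Shrinking $J$, we may assume that it is closed. Let $z_0,\dots,z_n\in J$ be
equally spaced, with step $|J|/n$. The coefficients of the $i$-th Lagrange
polynomial of these points are at most $(2n/|J|)^n/(i!\,(n-i)!)$ in modulus. The
sum of these bounds is $(4n/|J|)^n/n!\le(4e/|J|)^n$. By Proposition \ref{gap},
different flanked words satisfy
\[
\max_i|S_b(z_i)-S_{b'}(z_i)|\ge\eta:=\delta\Big(\frac{|J|}{4e}\Big)^n .
\]
By (\ref{factor}), the variance of $\mu\tau$ is at most
$S_b(z)^2\le M^4e^{8M}$. Perform $R_0$ unzippings at each $z_i$. By Chebyshev's
inequality, all the empirical means of $\mu\tau$ are at distance less than
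$\eta/2$ from their expectations, except with probability at most
$4M^5e^{8M}/(R_0\eta^2)$. In that case $b$ is the only flanked word which fits
the data with this precision. So
$R_c(M)\le M\lceil 12M^5e^{8M}\eta^{-2}\rceil$.

\medskip\noindent\emph{The lower bound.}
Below, $K_1,K_2,K_3$ are absolute constants, and the estimates are uniform in
$z\in(0,1]$. Write $M=4m+18+k$ with $1\le k\le4$, and assume $m\ge5$. Let
\[
u=A^{m+6}C^{m+1},\qquad b=TA\;u\;A^k\;u^*\;GC,\qquad b'=TA\;u\;T^k\;u^*\;GC,
\]
where exponents denote repetitions. Take $y=1+\sigma$ and
$t=\sigma/(1+\sigma)$ in (\ref{W}), and put $B=D(C,A)W(A^k)D(A,G)$. Then
\[
W(b)=W(TA)\,D(A,A)\;W(u)\,B\,W(u)^\top\,D(T,G)\,W(GC).
\]
By (\ref{sym}), $W(b')$ is the same product with $B^\top$ in place of $B$. Since
$B-B^\top$ is an antisymmetric $2\times2$ matrix,
\[
W(u)(B-B^\top)W(u)^\top=\det W(u)\;(B-B^\top).
\]
Moreover $\det W(u)=(1+\sigma)^{-1}\rho(A,A)^{m+5}\rho(A,C)\rho(C,C)^m$. Let
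$\hat b$ and $\hat b'$ be the words built in the same way with $AC$ in place of
$u$. Comparing the two computations, we get
\begin{equation}\label{diff}
H_b-H_{b'}=\rho(A,A)^{m+5}\rho(C,C)^m\,\big(H_{\hat b}-H_{\hat b'}\big).
\end{equation}
The words $\hat b$ and $\hat b'$ have length at most $12$. By (\ref{lapl}), the
last factor is a polynomial in $\sigma$ of degree at most $11$, without constant
term, whose coefficients are bounded by an absolute constant.

Let $a_j$ and $a'_j$ be the coefficients of $\sigma^j$ in $H_b$ and $H_{b'}$. In
(\ref{lapl}) every set $I$ contributes a polynomial with non-negative
coefficients. Keep only the interval $I$ made of the $2m+k+1$ stacks of the
factor $C^{m+1}A^kG^{m+1}$ of $b$. It contributes
$\sigma(1+\sigma)^{|I|-1}\prod_{x\in I}\rho_x$, and each $\rho_x$ is at least
$z$. Hence $a_j\ge\rho(C,C)^{2m}z^5$ for $1\le j\le11$. Since
$\rho(A,A)=ze^{1.78}$ and $\rho(C,C)=ze^{3.14}$, equation (\ref{diff}) gives
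\begin{equation}\label{rel}
\frac{|a_j-a'_j|}{a_j}\le K_1e^{-1.36\,m}\quad\text{for }1\le j\le11,
\end{equation}
and $a_j=a'_j$ for all other $j$.

We deduce a bound in total variation. The law of $\mu\tau$ for $b'$ minus its
law for $b$ has Laplace transform
\[
\frac1{H_{b'}}-\frac1{H_b}=\sum_{j=1}^{11}(a_j-a'_j)
\prod_{i\le j}\frac{\sigma}{1+\sigma\lambda_i}\;
\prod_{i>j}\frac1{1+\sigma\lambda_i}\cdot\frac1{H_{b'}} .
\]
The function
$\sigma/(1+\sigma\lambda)=\lambda^{-1}\big(1-(1+\sigma\lambda)^{-1}\big)$ is the
transform of a signed measure of norm $2/\lambda$. The factors with $i>j$, and
$1/H_{b'}$, are transforms of probability measures. By (\ref{factor}),
$a_j\le n^j\lambda_1\cdots\lambda_j$. So by (\ref{rel}) the total variation
distance between the two laws is at most
\[
\sum_{j=1}^{11}(2n)^j\,\frac{|a_j-a'_j|}{a_j}
\le K_2M^{11}e^{-1.36\,m}\le K_3M^{11}e^{-0.34\,M}.
\]

Now run a procedure on $b$ and on $b'$ with the same auxiliary randomness. As
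long as the observations agree, the chosen forces agree, and we couple the next
two durations optimally. The two answers differ with probability at most
$RK_3M^{11}e^{-0.34M}$. If both are right with probability at least $2/3$, they
differ with probability at least $1/3$. As $0.34>1/3$, this forces
$R\ge e^{M/3}$ for large $M$.
\end{proof}

Discarding the trajectory therefore preserves identifiability almost entirely,
but at a high statistical price: in the worst case exponentially many unzippings
are needed, however the forces are adapted. Theorem \ref{cost} does not give the
order of this number for a typical molecule.

One question remains about the table of Figure \ref{tab}. Proposition
\ref{twins} shows that twins are confused for this table, and Proposition
\ref{gap} that two flanked words never are. We have not proved that the twins
are its only ambiguous molecules when the ends are arbitrary. The proof of
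Theorem \ref{main} does not apply, because the rounded energies satisfy integer
relations such as $1.78+3.90=2.54+3.14$. That theorem does show that any further
ambiguity would disappear under almost every perturbation of the ten values.

\end{document}
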